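\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb R}
\newcommand{\BB}{\mathbb B}
\newcommand{\RP}{\mathbb{RP}}
\newcommand{\G}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cA}{\mathcal A}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\hd}{hd}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Map}{Map}

\title{How Many Continuous Policies Serve All Preferences\\ in a Multi-Objective Markov Game?}
\author{Claude}
\date{Autonomous unpublished manuscript}

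\begin{document}
\maketitle

\begin{abstract}
In a multi-objective Markov game, each profile of preference weights defines a scalarized game, and a planner may be asked for an approximate Nash equilibrium of any of them. A common substitute for solving each query is a preference-conditioned policy, that is, a continuous map from profiles to joint policies. One such map is enough for a single agent, but not for two. We ask how many are needed so that, at every profile, at least one of them outputs an $\epsilon$-Nash equilibrium, and we determine the worst-case answer to within one. For $N\ge2$ players and $M\ge2$ objectives, put $D=N(M-1)$ and let $\kappa$ be the least integer with $(\kappa-2)2^\kappa+1\ge D$. Then $\kappa$ maps suffice for every game and every accuracy, and some games need at least $\kappa-1$. The answer is therefore $\log_2D-\log_2\log_2D+O(1)$, whereas the classical dimension argument gives $D+1$. Logarithmically many maps are needed even in fully cooperative two-player games of polynomial size. Both sides of the main result follow from a selection theorem for parametrized Brouwer fixed points.
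\end{abstract}

\section{Introduction}

The relative importance of an agent's objectives is often settled only after training. Lin, Tan, He and Wang~\cite{lin} study this situation for several interacting agents through the multi-objective Markov game (MOMG). They show that its Pareto-Nash equilibria are the Nash equilibria of its positively scalarized games. They also learn a single model from which an approximate equilibrium can be computed for \emph{every} preference profile, by calling a Nash solver once per query. In the deep version of their method, the solver is replaced by a neural policy that takes the preference as an input, as is usual in multi-objective reinforcement learning~\cite{yang,reymond}.

That replacement makes the answer a continuous function of the query, and continuity can be impossible. Suppose that two vehicles benefit from travelling together and choose between a fast road and a safe road. As the weight on speed rises, they must at some point change roads together. If their independent randomizations change gradually, they pass through a range in which one of them would rather deviate. Two conditioned policies, one for each road, remove the difficulty. We call each conditioned policy a \emph{head}.

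In a larger game, every weight of every player can trigger such a switch. It is natural to expect that each dimension of the preference space costs another head, and the classical upper bound is indeed the dimension plus one. We show that the true number is exponentially smaller, but still unbounded.

\textbf{The Number of Heads, to Within One.} For profiles of dimension $D=N(M-1)$, we confine the worst-case number of heads to two consecutive integers, both equal to $\log_2D-\log_2\log_2D+O(1)$ (Theorem~\ref{thm:main}). The bound involves neither the accuracy nor the horizon, states or actions. For ten agents with ten objectives each, the dimension argument gives $91$ heads. In fact five always suffice, and three do not.

\textbf{A Selection Theorem for Fixed Points.} For a continuous family of Brouwer fixed-point problems, $K$ continuous maps can supply an approximate fixed point at every parameter if the parameter space has dimension at most $(K-2)2^K+1$. This can fail in dimension $(K-1)2^K+1$ (Theorem~\ref{thm:fp}). The ratio of these two dimensions tends to one.

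\textbf{Cooperative Games and Post-hoc Queries.} The obstruction comes from independent randomization and needs no conflict of interest. One head suffices if the players may correlate their actions. Without correlation, about $\frac12\log_2M$ heads can be necessary for two players who share both rewards and preferences, in a game of polynomial size (Theorem~\ref{thm:coop}). On a learned model, our upper bound replaces the Nash solver at query time by a comparison of logarithmically many candidates (Corollary~\ref{cor:learn}).

\textbf{Related work.} Counting the continuous local solutions needed to cover a parameter space goes back to Schwarz~\cite{schwarz} and, for algorithms, to Smale~\cite{smale}. The bound $D+1$ is the usual dimension bound of that theory, and it is folklore that Nash equilibria cannot be selected continuously. We know of no earlier bounds for our question between $2$ and $D+1$. The closest tool is the theorem that a stable section yields a true section in twice the usual range of dimensions~\cite[Corollary~3.4]{kw}. One use of that idea would give about $D/2$ heads. Our upper bound shows that it can be used once for every head. Appendix~\ref{app:related} gives further references and the origins of the other ingredients.

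\section{Background and Preliminaries}

\subsection{Multi-Objective Markov Games}

We use the model of~\cite{lin}. An MOMG $\G$ has $N$ players, $S$ states, finite action sets $\cA_k$, a horizon $H$, transition kernels $P_h$, and an initial state $s_1$. At step $h$, player $k$ earns the vector $\mathbf r_{k,h}(s,a)\in[0,1]^M$, where $a\in\cA=\prod_k\cA_k$. We put $A=|\cA|$. The set $\Pi_k$ consists of the randomized time-dependent Markov policies of player $k$. Players randomize independently, so the joint policies form a product of simplices $\Pi=\prod_k\Pi_k$. The expected total reward of player $k$ from $s_1$ is $\mathbf V_k^\pi\in\R^M$.

A preference profile $\Lambda=(\lambda_1,\dots,\lambda_N)$ is a point of $\cL=(\Delta_M)^N$, a convex polytope of dimension
\[
D=N(M-1).
\]
In the scalarized game $\G_\Lambda$, player $k$ maximizes $\lambda_k^\top\mathbf V_k^\pi$. The Nash gap
\[
\Gap_\G(\Lambda,\pi)=\max_{k}\max_{\pi_k'\in\Pi_k}\lambda_k^\top\bigl(\mathbf V_k^{(\pi_k',\pi_{-k})}-\mathbf V_k^\pi\bigr)
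\]
is continuous on $\cL\times\Pi$. If it is at most $\epsilon$, then $\pi$ is an $\epsilon$-Nash equilibrium ($\epsilon$-NE) of $\G_\Lambda$. In that case no deviation raises all of a player's objectives by more than $\epsilon$, so $\pi$ is also an $\epsilon$-weak Pareto-Nash equilibrium ($\epsilon$-WPNE) in the sense of~\cite{lin}.

\subsection{Topological Notation}

A space is \emph{$r$-connected} if it is nonempty and every map into it from a sphere of dimension at most $r$ extends over the ball. The \emph{join} $Y^{*K}$ of $K$ copies of a compact space $Y$ consists of the formal convex combinations $t_1y_1\oplus\dots\oplus t_Ky_K$, where $y_j$ is ignored if $t_j=0$. A \emph{polyhedron} is the space of a finite simplicial complex. We write $|\cdot|$ for the Euclidean norm, $\BB^n$ for the closed unit ball, and $[K]=\{1,\dots,K\}$.

\section{Preference-Conditioned Equilibria}\label{sec:main}

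We first define the quantity of interest and explain when it equals one. We then state the main theorem and the fixed-point result behind it.

\subsection{Heads and Covers}

\begin{definition}[Head number]
A \emph{head} is a continuous map $\cL\to\Pi$. Heads $\pi^1,\dots,\pi^K$ form an \emph{$\epsilon$-cover} of $\G$ if
\[
\min_{j\in[K]}\Gap_\G\bigl(\Lambda,\pi^j(\Lambda)\bigr)\le\epsilon\qquad\text{for every }\Lambda\in\cL.
\]
The \emph{head number} $\hd_\epsilon(\G)$ is the least size of an $\epsilon$-cover.
\end{definition}

A head sees the whole profile and may be any continuous function. Lower bounds on $\hd_\epsilon$ therefore apply to all continuous architectures, including those in which an agent sees only its own weights.

\begin{proposition}[One agent, or correlated play]\label{prop:one}
Let $\epsilon>0$. In every MOMG there is a continuous map that sends each $\Lambda$ to a correlated Markov policy from which no player gains more than $\epsilon$ in $\G_\Lambda$ by switching to a policy in $\Pi_k$. In particular, $\hd_\epsilon(\G)=1$ when $N=1$.
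\end{proposition}

The reason is that correlated equilibria of a stage game can be averaged, which is not true of Nash equilibria. The two-road example makes the difference concrete. Both propositions are proved in Appendix~\ref{app:small}.

\begin{proposition}[Two agents]\label{prop:two}
Consider the one-step game in which two players choose from $\{0,1\}$ and receive a common reward: $(1,0)$ if both choose $1$, $(0,1)$ if both choose $0$, and $(\frac14,\frac14)$ otherwise. Then $\hd_\epsilon\ge2$ for every $\epsilon<1/32$.
\end{proposition}

For a general upper bound, take the barycentric subdivision of a fine triangulation of $\cL$ and color each vertex by the dimension of the face it represents. Open stars of the same color are disjoint. After shrinking the stars slightly, one head can play a fixed equilibrium on each star of its color. This is the classical argument for $\hd_\epsilon\le D+1$.

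\subsection{The Worst-Case Head Number}

Define
\[
\kappa(D)=\min\bigl\{K\ge2:\ (K-2)2^K+1\ge D\bigr\}=\log_2D-\log_2\log_2D+O(1).
\]

\begin{theorem}[Head number]\label{thm:main}
Let $N\ge2$, $M\ge2$, $\epsilon>0$ and $D=N(M-1)$.
\begin{enumerate}
\item Every MOMG with $N$ players and $M$ objectives has $\hd_\epsilon(\G)\le\kappa(D)$.
\item Some MOMG with $N$ players and $M$ objectives has $\hd_\epsilon(\G)\ge\kappa(D)-1$. If $\epsilon$ is small enough in terms of $N$ and $M$, this game can have one state and one step.
\end{enumerate}
\end{theorem}

\begin{center}
\begin{tabular}{lcccccc}
\toprule
Dimension $D$ & 2--9 & 10--33 & 34--97 & 98--257 & 258--641 & 642--1537\\
\midrule
Worst-case head number & 2 or 3 & 3 or 4 & 4 or 5 & 5 or 6 & 6 or 7 & 7 or 8\\
\bottomrule
\end{tabular}
\end{center}

\begin{proof}[Proof sketch (Appendix~\ref{app:games})]
There is a self-map of $\Pi$, continuous in $\Lambda$, whose fixed points are equilibria of $\G_\Lambda$. Conversely, every family of fixed-point problems parametrized by $\cL$ can be simulated by an MOMG in which the players are paid to reveal their weights. Both claims then follow from Theorem~\ref{thm:fp} below. For the second, we embed the hard parameter space in $\cL$, which doubles its dimension.
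\end{proof}

\begin{remark}[Uniform and average guarantees]
As in~\cite{lin}, the guarantee must hold at every profile. A single head can succeed outside a set of arbitrarily small volume, by being constant on slightly shrunken cells of a fine triangulation. Tests on randomly drawn preferences can therefore miss the obstruction.
\end{remark}

\subsection{Parametrized Fixed Points}

A \emph{fixed-point family} over a space $B$ is a continuous map $\phi:B\times Y\to Y$, where $Y$ is a nonempty compact convex subset of some $\R^n$.

\begin{theorem}[Selection of approximate fixed points]\label{thm:fp}
\leavevmode
\begin{enumerate}
\item Let $K\ge2$ and let $B$ be a polyhedron of dimension at most $(K-2)2^K+1$. For every fixed-point family over $B$ and every $\eta>0$, there are continuous maps $y^1,\dots,y^K:B\to Y$ with
\[
\min_{j\in[K]}\bigl|y^j(b)-\phi(b,y^j(b))\bigr|\le\eta\qquad\text{for all }b\in B.
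\]
\item Let $K\ge1$. There is a fixed-point family over a closed smooth manifold $B$ of dimension $(K-1)2^K+1$ such that, for any continuous $y^1,\dots,y^K:B\to Y$, this minimum is at least $1/2$ at some $b\in B$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch (Appendices~\ref{app:upper} and~\ref{app:lower})]
\emph{Upper bound.} Let $F_b$ be the set of approximate fixed points at $b$. It is enough to choose a point of the join $F_b^{*K}$ continuously in $b$. The join is $(K-2)$-connected, which by itself handles dimension $K-1$. The map $\phi$ gives more than nonemptiness of $F_b$: it gives a continuously varying point of a suspended version of $F_b$. By Freudenthal's theorem, passing to the homotopy fiber over that point doubles the connectivity. The key observation is that the first $K-1$ factors of the join still map into this fiber. The step can thus be repeated once per factor, and the connectivity grows to $(K-2)2^K$.

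\emph{Lower bound.} We combine $K$ independent problems. In the $i$th, a distinguished solution is surrounded by a barrier of non-solutions, and a loop in the parameter space carries it to a different solution. A theorem of Borsuk--Ulam type for the group $\{\pm1\}^K$ produces one parameter at which, for every $i$, the $i$th map lies on the $i$th barrier. The factor $2^K$ is the order of this group.
\end{proof}

\subsection{Cooperative Games of Polynomial Size}

The games in Theorem~\ref{thm:main}(2) have very large action sets. At the cost of a factor of two in the number of heads, they can be replaced by small, explicit and fully cooperative ones.

\begin{theorem}[Common rewards and preferences]\label{thm:coop}
Let $K\ge1$, $q=(K-1)2^{K-1}+1$ and $M=2Kq(q+2)$. There is a two-player MOMG with $H=2$, $K+1$ states, $2q$ actions per player and a common reward in $[0,1]^M$ with the following property. For any $K$ heads, there is a profile $\Lambda=(\lambda,\lambda)$ at which all of them have Nash gap at least $1/(4KM)$.
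\end{theorem}

Here $K=(\frac12-o(1))\log_2M$.

\begin{proof}[Proof sketch (Appendix~\ref{app:coop})]
The first step selects one of $K$ states at random. Each state hosts a coordination game whose preferred convention is a direction determined by $\lambda$. The Borsuk--Ulam argument finds a preference at which, for every $i$, head $i$ is caught between conventions in state $i$.
\end{proof}

\section{Consequences for Post-hoc Equilibrium Queries}

Heads can be taken from any class that is uniformly dense in the continuous maps $\cL\to\Pi$, such as the piecewise linear maps. Indeed, $\Gap_\G$ is uniformly continuous, so a close approximation of an $\epsilon/2$-cover is an $\epsilon$-cover. The choice among heads can be made continuous as well. Given an $\epsilon/2$-cover, let the players publicly draw head $j$ with probability proportional to $\max\{0,\epsilon-\Gap_\G(\Lambda,\pi^j(\Lambda))\}$. Every head that can be drawn outputs an $\epsilon$-NE.

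For unknown games we use the following result of~\cite{lin}, from their theorem on uniform guarantees for the learned game. After $\tilde O(H^4S^2A/\epsilon^2)$ episodes of centralized preference-free exploration, with probability at least $1-\delta$, the empirical MOMG $\hat\G$ satisfies
\begin{equation}\label{eq:model}
\bigl|\lambda^\top(\mathbf V_k^\pi-\hat{\mathbf V}_k^\pi)\bigr|\le\epsilon/4\qquad\text{for all }k\in[N],\ \lambda\in\Delta_M,\ \pi\in\Pi.
\end{equation}

\begin{corollary}[Queries without a Nash solver]\label{cor:learn}
There are $\kappa(D)$ piecewise linear heads, depending only on $\hat\G$ and $\epsilon$, with the following property on the event~\eqref{eq:model}. For every $\Lambda\in\cL$, the head with the smallest Nash gap in $\hat\G_\Lambda$ outputs an $\epsilon$-NE of $\G_\Lambda$, and hence an $\epsilon$-WPNE of $\G$.
\end{corollary}

\begin{proof}
Take a piecewise linear $\epsilon/2$-cover of $\hat\G$ with $\kappa(D)$ heads. By~\eqref{eq:model}, $\Gap_\G$ and $\Gap_{\hat\G}$ differ by at most $\epsilon/2$ everywhere.
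\end{proof}

The gap of each candidate is found by dynamic programming, with one best-response problem per player. The corollary bounds the number of candidates. It does not bound the cost of constructing or evaluating the heads.

\section{Conclusion}

A single preference-conditioned policy cannot in general give the uniform equilibrium guarantee that a Nash solver gives. The number of policies that can is $\log_2D-\log_2\log_2D+O(1)$ in the worst case, and we have determined it to within one. Three questions remain. We do not know which of the two values in Theorem~\ref{thm:main} is correct for a given $D$. Our upper bound is an existence proof, and the trade-off between the number of heads and their size or Lipschitz constants is open. Finally, our lower bounds use a ratio $\epsilon/H$ that shrinks with $D$, and we do not know the growth rate when this ratio is fixed.

\appendix

\section{Related Works}\label{app:related}

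\textbf{Conditioned Policies and Learned Solvers.} Preference-conditioned networks appear in~\cite{yang,reymond} for one agent and in~\cite{lin} for several. Networks that map a game to an approximate equilibrium are studied in~\cite{marris,duan}, with performance averaged over a distribution of games. The sample complexity of serving all preferences is studied in~\cite{wu,wang,lin}. The obstruction considered here is present even when the game is known.

\textbf{Topology of Solution Sets.} Browder's theorem~\cite{browder} and its extension by Solan and Solan~\cite{solan} give a connected set of fixed points that meets every parameter. Kohlberg and Mertens~\cite{km} describe the graph of the Nash correspondence. These results do not count selections. Vassiliev~\cite{vas15} poses such counting problems for real polynomial systems, and in~\cite{vas11} he states a logarithmic lower bound for real roots of polynomials of odd degree. That statement measures the distance to an exact root, not the residual, and we do not rely on it.

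\textbf{Origins of the Techniques.} Encoding $K$ local solutions as a section of a $K$-fold join is due to Schwarz~\cite{schwarz}. A single doubling step is the classical argument behind the stable cohomotopy Euler class, which Klein and Williams~\cite{kw} trace to Becker, Larmore and Crabb. Iterating it was suggested by the way stably trivial maps raise filtration in Goodwillie's tower~\cite{goodwillie}, although our proof does not use that theory. The polynomial in Lemma~\ref{lem:bu} is familiar from Borsuk--Ulam theorems on products of spheres and from hyperplane equipartitions~\cite{fh,ramos}. Lemma~\ref{lem:sim} combines imitation games~\cite{mt,br} with the quadratic scoring rule~\cite{brier}.

\section{Proofs for Section~\ref{sec:main}}

Appendix~\ref{app:small} proves the two propositions. Appendices~\ref{app:upper} and~\ref{app:lower} prove the two parts of Theorem~\ref{thm:fp}. Appendix~\ref{app:games} transfers them to MOMGs, and Appendix~\ref{app:coop} constructs the cooperative games.

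\paragraph{Notation.} For a compact convex set $Y$, the nearest-point projection $\pr_Y$ is $1$-Lipschitz. A continuous map into $Y$ from a closed subset of a metric space extends to the whole space, by Tietze's theorem followed by $\pr_Y$.

\subsection{When One Head Suffices}\label{app:small}

\begin{proof}[Proof of Proposition~\ref{prop:one}]
Cover the set $[0,H]^{[N]\times\cA}$ of stage games by finitely many open sup-norm balls of radius $\epsilon/(2H)$. Let $\mu_j\in\Delta(\cA)$ be a Nash equilibrium of the center of ball $j$, and let $(\psi_j)$ be a subordinate partition of unity. For a stage game $Q$ in ball $j$, a fixed deviation from $\mu_j$ gains at most $\epsilon/H$. The gain is linear in the distribution, so the same bound holds for $\mu(Q)=\sum_j\psi_j(Q)\mu_j$, which is continuous in $Q$.

Given $\Lambda$, set $U_{k,H+1}=0$ and define, for $h=H,\dots,1$,
\[
Q_{k,h}=\lambda_k^\top\mathbf r_{k,h}+P_hU_{k,h+1},\qquad
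\pi_h(\cdot\mid s)=\mu\bigl((Q_{k,h}(s,\cdot))_k\bigr),\qquad
U_{k,h}(s)=\mathbb E_{a\sim\pi_h(\cdot\mid s)}Q_{k,h}(s,a).
\]
The policy $\pi$ is continuous in $\Lambda$ and has values $U_{k,h}$. By backward induction, the value of any deviation from step $h$ onward is at most $U_{k,h}+(H-h+1)\epsilon/H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
Suppose that one head is an $\epsilon$-cover. Give both players the weights $(\frac12+x,\frac12-x)$ with $|x|\le\frac12$, and let $p(x)$ and $q(x)$ be their probabilities of choosing $1$. Action $1$ has advantage $x+q/2-1/4$ for the first player and $x+p/2-1/4$ for the second.

At $x=-\frac12$ the first advantage is at most $-\frac14$, so $p\le4\epsilon<\frac18$. Similarly $p>\frac78$ at $x=\frac12$. Hence there are $x'<x''$ with $p(x')=\frac14$ and $p(x'')=\frac34$. If $x'\le0$, the second player's advantage at $x'$ is at most $-\frac18$, so $q(x')\le8\epsilon<\frac14$. The first player's advantage is then below $-\frac18$, and switching to action $0$ gains more than $\frac1{32}$. Thus $x'>0$. By symmetry $x''<0$, which contradicts $x'<x''$.
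\end{proof}

\subsection{Proof of Theorem~\ref{thm:fp}(1)}\label{app:upper}

We work with compactly generated weak Hausdorff spaces and use two classical results.
\begin{itemize}
\item \emph{Connectivity of joins}~\cite[Lemma~2.3]{milnor}. A join of $K\ge2$ nonempty spaces is $(K-2)$-connected.
\item \emph{Freudenthal's theorem}~\cite[Corollary~4.24]{hatcher}, applied $n$ times. If $W$ is an $r$-connected based CW complex with $r\ge0$, then $\pi_j(W)\to\pi_{j+n}(W\wedge S^n)$ is bijective for $j\le2r$ and surjective for $j=2r+1$.
\end{itemize}

\paragraph{Setting.} After rescaling, assume $Y\subset\frac14\BB^n$ with $n\ge1$. It suffices to obtain residual $2\eta$ for every $\eta\le\frac14$. Triangulate $B$ so finely that $|\phi(b,y)-\phi(b',y)|\le\eta$ for all $y$ whenever $b$ and $b'$ lie in a common simplex. For a closed simplex $\sigma$, put
\[
F_\sigma=\{y\in Y:\ |y-\phi(b,y)|\le\eta\text{ for some }b\in\sigma\}.
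\]
This set is compact, nonempty by Brouwer's theorem, and increasing in $\sigma$. Its points have residual at most $2\eta$ at every $b\in\sigma$. Write $J^i=Y^{*i}$ and $J^i_\sigma=F_\sigma^{*i}\subset J^i$. For $i\ge2$ we regard $J^{i-1}$ as the first $i-1$ factors of $J^i=J^{i-1}*Y$.

\paragraph{A suspension construction.} For a nonempty space $W$, let $E(W)$ be the quotient of $W\times\BB^n$ that identifies $(w,z)$ with $(w',z)$ whenever $|z|=1$. We write its points as $[w,z]$ and call $w$ the label. The points with $|z|=1$ form a copy of $S^{n-1}$, on which the label is irrelevant. Define
\[
T(W)=\{u\in\Map(\BB^n,E(W)):\ u\text{ is the identity on }S^{n-1}\},\qquad \iota(w)(z)=[w,z].
\]
A map $g:W\to W'$ induces $T(g):T(W)\to T(W')$ by acting on labels, and $T(g)\circ\iota=\iota\circ g$. If $g$ depends continuously on a parameter, so does $T(g)$. Since $J^i_\sigma$ and $J^i$ are compact Hausdorff, $E(J^i_\sigma)$ is a subspace of $E(J^i)$, and $T(J^i_\sigma)$ is a subspace of $T(J^i)$.

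\begin{lemma}[Doubling of connectivity]\label{lem:double}
Let $W$ be $r$-connected with $r\ge0$, let $\sigma$ be a simplex, and let $\theta:\sigma\to T(W)$ be continuous. Then
\[
\Gamma(W,\theta)=\bigl\{(b,w,\gamma)\in\sigma\times W\times\Map([0,1],T(W)):\ \gamma(0)=\iota(w),\ \gamma(1)=\theta(b)\bigr\}
\]
is $2r$-connected.
\end{lemma}

\begin{proof}
The projection $\Gamma(W,\theta)\to\sigma$ is a fibration over a contractible base, and its fibers are homotopy fibers of $\iota:W\to T(W)$. So it suffices to show that $\iota$ is bijective on $\pi_j$ for $j\le2r$ and surjective on $\pi_{2r+1}$.

The space $E(W)$ is the double mapping cylinder of $W\leftarrow W\times S^{n-1}\to S^{n-1}$, so $E$ preserves weak homotopy equivalences. The same holds for $T$, because $T(W)$ is a fiber of the restriction fibration $\Map(\BB^n,E(W))\to\Map(S^{n-1},E(W))$. We may therefore assume that $W$ is a CW complex with a vertex $w_0$. Collapsing the contractible subcomplex $\{w_0\}\times\BB^n$, which contains $S^{n-1}$, is a homotopy equivalence $E(W)\to W\wedge S^n$. It induces a weak equivalence $T(W)\to\Omega^n(W\wedge S^n)$ that carries $\iota$ to the suspension map. Freudenthal's theorem now applies.
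\end{proof}

The next lemma turns $\phi$ into a continuously varying point of $T(J^i)$ that involves only the last factor of the join. It then connects that point to every point of the other factors.

\begin{lemma}[A canonical point and canonical paths]\label{lem:path}
For $i\ge1$ there is a continuous map $\theta^i:B\to T(J^i)$ with $\theta^i(\sigma)\subset T(J^i_\sigma)$ for every simplex $\sigma$. For $i\ge2$ there is also a continuous map $\gamma^i:B\times J^{i-1}\times[0,1]\to T(J^i)$ with
\[
\gamma^i(b,x,0)=\iota(x),\qquad\gamma^i(b,x,1)=\theta^i(b),\qquad
\gamma^i\bigl(\sigma\times J^{i-1}_\sigma\times[0,1]\bigr)\subset T(J^i_\sigma).
\]
\end{lemma}

\begin{proof}
For $b\in B$ and $z\in\BB^n$, put $\bar z=\pr_Y(z)$ and
\[
e_b(z)=z-\min\{1,2-2|z|\}\,\phi(b,\bar z),\qquad
p_b(z)=\frac{e_b(z)}{\max\{\eta,|e_b(z)|\}}\in\BB^n.
\]
If $|z|=1$, then $p_b(z)=z$. If $|p_b(z)|<1$, then $|e_b(z)|<\eta\le\frac14$. This forces $|z|\le\frac12$, so $e_b(z)=z-\phi(b,\bar z)$. Since $\pr_Y$ is $1$-Lipschitz and fixes $\phi(b,\bar z)$, we get $|\bar z-\phi(b,\bar z)|<\eta$. Thus
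\begin{equation}\label{eq:label}
b\in\sigma\text{ and }|p_b(z)|<1\quad\Longrightarrow\quad\bar z\in F_\sigma.
\end{equation}
Regard $\bar z$ as a point of the last factor of $J^i$. Define $\theta^i(b)(z)=[\bar z,p_b(z)]$ and
\[
\gamma^i(b,x,t)(z)=
\begin{cases}
\bigl[x,\ (1-2t)z+2t\,p_b(z)\bigr],&0\le t\le\frac12,\\[2pt]
\bigl[(2-2t)x\oplus(2t-1)\bar z,\ p_b(z)\bigr],&\frac12\le t\le1.
\end{cases}
\]
These formulas are jointly continuous, restrict to the identity on $S^{n-1}$, and have the required endpoints. Let $b\in\sigma$ and $x\in J^{i-1}_\sigma$. Whenever $\bar z$ occurs in a label, either $\bar z\in F_\sigma$ by~\eqref{eq:label}, or $|p_b(z)|=1$ and the label is irrelevant. This proves both inclusions.
\end{proof}

A \emph{system} $W$ assigns a space $W_\sigma$ to every simplex, and a \emph{face map} $W_\tau\to W_\sigma$ to every inclusion $\tau\subset\sigma$, functorially. A \emph{map of systems} is a family of continuous maps that commutes with the face maps. The spaces $\sigma$, $J^i_\sigma$ and $\sigma\times J^i_\sigma$ form systems under inclusion.

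\begin{lemma}[One doubling for each factor]\label{lem:iterate}
For $i=K,K-1,\dots,0$ there is a system $W^i$ with the following properties.
\begin{enumerate}
\item Every $W^i_\sigma$ is $2^{K-i}(K-2)$-connected.
\item There is a map of systems $W^i_\sigma\to J^K_\sigma$.
\item If $i\ge1$, there is a map of systems $g^i_\sigma:\sigma\times J^i_\sigma\to W^i_\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $i=K$, take $W^K_\sigma=J^K_\sigma$ and $g^K_\sigma(b,x)=x$. Property~1 is the connectivity of joins.

Suppose that $W^i$ and $g^i$ have been constructed for some $i\ge1$. Write $g_{\sigma,b}=g^i_\sigma(b,\cdot):J^i_\sigma\to W^i_\sigma$. By Lemma~\ref{lem:path} we can define
\[
\theta_\sigma(b)=T(g_{\sigma,b})\bigl(\theta^i(b)\bigr)\in T(W^i_\sigma)\quad(b\in\sigma),\qquad
W^{i-1}_\sigma=\Gamma(W^i_\sigma,\theta_\sigma).
\]
Let $\tau\subset\sigma$, and let $f:W^i_\tau\to W^i_\sigma$ be the face map. For $b\in\tau$ we have $\theta^i(b)\in T(J^i_\tau)$, and $f\circ g_{\tau,b}$ is the restriction of $g_{\sigma,b}$ to $J^i_\tau$. Hence $T(f)(\theta_\tau(b))=\theta_\sigma(b)$. The maps $(b,w,\gamma)\mapsto(b,f(w),T(f)\circ\gamma)$ therefore make $W^{i-1}$ a system.

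Lemma~\ref{lem:double} gives property~1. The projection $(b,w,\gamma)\mapsto w$ is a map of systems $W^{i-1}\to W^i$, which gives property~2. If $i\ge2$, define for $b\in\sigma$ and $x\in J^{i-1}_\sigma\subset J^i_\sigma$
\[
g^{i-1}_\sigma(b,x)=\Bigl(b,\ g_{\sigma,b}(x),\ t\mapsto T(g_{\sigma,b})\bigl(\gamma^i(b,x,t)\bigr)\Bigr).
\]
The path in the last coordinate starts at $T(g_{\sigma,b})(\iota(x))=\iota(g_{\sigma,b}(x))$ and ends at $\theta_\sigma(b)$, so this is a point of $W^{i-1}_\sigma$. These maps are continuous. They commute with face maps because $g^i$ does and $\gamma^i$ does not depend on $\sigma$. This proves property~3.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fp}(1)]
We construct a map of systems $u_\sigma:\sigma\to W^0_\sigma$ by induction on $\dim\sigma$. At a vertex, choose any point. For a larger simplex, the maps on its proper faces, followed by the face maps into $W^0_\sigma$, agree on intersections. They define a map $\partial\sigma\to W^0_\sigma$ from a sphere of dimension at most $(K-2)2^K$. By Lemma~\ref{lem:iterate}, this map extends over $\sigma$.

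Composing with $W^0_\sigma\to J^K_\sigma\subset J^K$ and gluing gives a continuous map
\[
B\to J^K,\qquad b\mapsto t_1(b)y_1(b)\oplus\dots\oplus t_K(b)y_K(b),
\]
that sends each $\sigma$ into $J^K_\sigma$. On $\{t_j>0\}$, the map $y_j$ is continuous and has residual at most $2\eta$. The closed sets $\{t_j\ge1/K\}$ cover $B$. Extending each $y_j$ from its closed set to a map $y^j:B\to Y$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:fp}(2)}\label{app:lower}

Fix $K\ge1$ and put
\[
d_i=(K-1)2^{i-1}+1\quad(i\in[K]),\qquad d=\sum_{i=1}^Kd_i=(K-1)2^K+1.
\]
Let $Z=Z_1\times\dots\times Z_K$, where $Z_i$ is the unit ball of a norm $\|\cdot\|$ on $\R^{d_i}$. The group $\{\pm1\}^K$ acts on $Z$ by changing the signs of the blocks $z_i$. Let $\tau_i$ change the sign of block $i$ alone.

\begin{lemma}[A common zero]\label{lem:bu}
Let $f_1,\dots,f_K:Z\to\R$ be continuous. Suppose that, for every $i$,
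\[
f_i(z)>0\ \text{ if }z_i=0,\qquad\qquad\min\{f_i(z),f_i(\tau_iz)\}<0\ \text{ if }\|z_i\|=1.
\]
Then $f_1,\dots,f_K$ have a common zero.
\end{lemma}

\begin{proof}
Use polar coordinates $z_i=r_iv_i$ with $r_i\in[0,1]$ and $\|v_i\|=1$. Dividing by the sign changes of the $v_i$ gives the space
\[
X=[0,1]^K\times P,\qquad P=\prod_{i=1}^K\RP^{d_i-1},\qquad\partial X=\partial([0,1]^K)\times P.
\]
All cohomology has coefficients in $\mathbb F_2$. We have $H^*(X)=\mathbb F_2[t_1,\dots,t_K]/(t_1^{d_1},\dots,t_K^{d_K})$, where $t_i$ is the first Stiefel--Whitney class of the tautological line bundle $L_i$ of the $i$th factor~\cite{ms}.

\emph{Step 1: constancy on an orbit.} For $j\in[K-1]$ and nonempty $I\subset[K]$, let
\[
c_{j,I}(z)=\sum_{g\in\{\pm1\}^K}\Bigl(\prod_{i\in I}g_i\Bigr)f_j(gz).
\]
This function is odd in $v_i$ for $i\in I$ and even in the other $v_i$, so it is a section of $\bigotimes_{i\in I}L_i$. Together these functions form a section $c$ of the direct sum of these line bundles. By Fourier inversion, $c$ vanishes exactly where $f_1,\dots,f_{K-1}$ are constant on the orbit of $z$. The top Stiefel--Whitney class of the direct sum is
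\[
w=\prod_{\emptyset\ne I\subset[K]}\Bigl(\sum_{i\in I}t_i\Bigr)^{K-1}.
\]
Exactly $2^{i-1}$ sets $I$ have largest element $i$. In the lexicographic order with $t_K>\dots>t_1$, the leading monomial of this polynomial is thus $\prod_it_i^{(K-1)2^{i-1}}=\prod_it_i^{d_i-1}$, with coefficient one. Hence $w\ne0$ in $H^*(X)$. On the open set $U=\{c\ne0\}$ the bundle has a nowhere-zero section, so $w$ vanishes on $U$ and lifts to $H^*(X,U)$. For $K=1$, read $w=1$ and $U=\emptyset$.

\emph{Step 2: minima on an orbit.} Define $m:X\to\R^K$ by $m_i=\min_gf_i(gz)$. By hypothesis, $m_i>0$ where $r_i=0$ and $m_i<0$ where $r_i=1$. The straight-line homotopy from $m$ to $(\frac12-r_i)_{i\in[K]}$ is therefore a homotopy of maps of pairs $(X,\partial X)\to(\R^K,\R^K\setminus\{0\})$. It follows that $m$ pulls the generator of $H^K(\R^K,\R^K\setminus\{0\})$ back to the class $u\in H^K(X,\partial X)$ that comes from the generator of $H^K([0,1]^K,\partial([0,1]^K))$. In particular, $u$ lifts to $H^K(X,V)$, where $V=\{m\ne0\}\supset\partial X$ is open.

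\emph{Step 3: both conditions at once.} If $U\cup V=X$, the cup product of the two lifts lies in $H^*(X,U\cup V)=0$. Then $u\smile w=0$ in $H^*(X,\partial X)$, contrary to the K\"unneth formula. Hence $c=0$ and $m=0$ on some orbit. For $j<K$, the function $f_j$ is constant on this orbit with minimum zero, so it vanishes on the whole orbit. The function $f_K$ vanishes at a point of the orbit where it attains its minimum.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fp}(2)]
Use Euclidean norms and take $Y=Z$. Let $B=\prod_i\RP^{d_i}$, obtained from $Z$ by identifying antipodal boundary points of each $Z_i$. This is a closed smooth manifold of dimension $d$. With $\clip$ denoting truncation to $[-1,1]$, define block $i$ of $\phi$ by
\[
\phi_i([z],y)=\clip\bigl(2+2\langle z_i,y_i-z_i\rangle\bigr)\,z_i\in Z_i.
\]
For $|z_i|=1$ this equals $\clip(2\langle z_i,y_i\rangle)z_i$, which is even in $z_i$. So $\phi$ is well defined and continuous on $B\times Y$.

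Given $y^1,\dots,y^K:B\to Y$, consider block $i$ of the $i$th map and put
\[
f_i(z)=1+2\bigl\langle z_i,\ y^i_i([z])-z_i\bigr\rangle.
\]
If $z_i=0$, then $f_i(z)=1$. If $|z_i|=1$, then $[\tau_iz]=[z]$, so $f_i(z)+f_i(\tau_iz)=-2$. Lemma~\ref{lem:bu} gives a common zero $z$. Put $b=[z]$. For every $i$, the argument of $\clip$ in $\phi_i(b,y^i(b))$ equals one, so $\phi_i(b,y^i(b))=z_i$. Also $\langle z_i,z_i-y^i_i(b)\rangle=\frac12$ and $|z_i|\le1$. Therefore $|y^i(b)-\phi(b,y^i(b))|\ge|y^i_i(b)-z_i|\ge\frac12$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:games}

\begin{proof}[Proof of Theorem~\ref{thm:main}(1)]
Given $(\Lambda,\pi)$, let $q_{k,h}(s,a_k)$ be the scalarized return of player $k$ from $(h,s)$ when it takes $a_k$ at that step and all other decisions follow $\pi$. Define a continuous map $\phi:\cL\times\Pi\to\Pi$ by
\[
\phi(\Lambda,\pi)_{k,h}(\cdot\mid s)=\pr_{\Delta(\cA_k)}\bigl(\pi_{k,h}(\cdot\mid s)+q_{k,h}(s,\cdot)\bigr).
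\]
At a fixed point, $\pi_{k,h}(\cdot\mid s)$ maximizes the expectation of $q_{k,h}(s,\cdot)$ for all $k,h,s$. By backward induction no deviation is profitable, so $\Gap_\G(\Lambda,\pi)=0$. The residual $|\pi-\phi(\Lambda,\pi)|$ is thus positive on the compact set $\{\Gap_\G\ge\epsilon\}$, and it exceeds some $\eta>0$ there. Apply Theorem~\ref{thm:fp}(1) with this $\eta$, $B=\cL$, $Y=\Pi$ and $K=\kappa(D)$.
\end{proof}

For the converse, a game whose payoffs are linear in each player's own weights must simulate an arbitrary continuous dependence on the whole profile.

\begin{lemma}[Simulation of a fixed-point family]\label{lem:sim}
Let $N\ge2$ and let $\phi:\cL\times Y\to Y$ be a fixed-point family. There are a one-state, one-step MOMG $\G$ with $N$ players and $M$ objectives, a continuous map $\bar y:\Pi\to Y$, and $\epsilon_0>0$ such that
\[
\bigl|\bar y(\pi)-\phi(\Lambda,\bar y(\pi))\bigr|\ge\tfrac12\quad\Longrightarrow\quad\Gap_\G(\Lambda,\pi)\ge\epsilon_0.
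\]
\end{lemma}

\begin{proof}
Let $\omega$ be the modulus of continuity of $\phi$, and choose $\zeta>0$ with $\zeta+\omega(N\zeta)<\frac12$. Put $C_1=\cL\times Y$, $C_2=\Delta_M\times Y$, and $C_k=\Delta_M$ for $k\ge3$. Let $\cA_k\subset C_k$ be a finite set that comes within distance $\zeta$ of every point of $C_k$. Write $a_2=(\nu_2,y)$ and $a_k=\nu_k$ for $k\ge3$. For objective $i$, with $e_i$ the $i$th vertex of $\Delta_M$, define the targets
\[
x_{1,i}=(e_i,\nu_2,\dots,\nu_N,y),\qquad x_{2,i}=(e_i,\phi(a_1)),\qquad x_{k,i}=e_i\quad(k\ge3).
\]
The target $x_{k,i}$ lies in $C_k$ and does not depend on $a_k$. The $i$th reward of player $k$ is $1-|a_k-x_{k,i}|^2/R$, where $R$ bounds the squared diameters of the sets $C_k$. Put $\bar y(\pi)=\mathbb E_\pi y$.

Against $\pi_{-k}$, the expected scalarized reward of $a_k$ is a constant minus $|a_k-\bar x_k|^2/R$, where $\bar x_k=\sum_i\lambda_{k,i}\mathbb E_\pi x_{k,i}\in C_k$. Explicitly,
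\[
\bar x_1=(\lambda_1,\mathbb E\nu_2,\dots,\mathbb E\nu_N,\bar y),\qquad\bar x_2=(\lambda_2,\mathbb E\phi(a_1)),\qquad\bar x_k=\lambda_k\quad(k\ge3).
\]
At an exact equilibrium of $\G_\Lambda$, every action used by player $k$ is therefore within $\zeta$ of $\bar x_k$. Averaging gives $|\mathbb E\nu_k-\lambda_k|\le\zeta$ for $k\ge2$, and $|\bar y-\mathbb E\phi(a_1)|\le\zeta$. Hence every action used by player~$1$ is within $N\zeta$ of $(\Lambda,\bar y)$, and
\[
|\bar y-\phi(\Lambda,\bar y)|\le\zeta+\omega(N\zeta)<\tfrac12.
\]
So $\Gap_\G$ is positive on the compact set of pairs $(\Lambda,\pi)$ with residual at least $\frac12$. Let $\epsilon_0$ be a positive lower bound for it on that set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(2)]
Since $D\ge2$, we have $K:=\kappa(D)-2\ge1$. By the minimality of $\kappa(D)$,
\[
D\ge(K-1)2^{K+1}+2=2d.
\]
Take the family $\phi$ over the $d$-manifold $B$ from Theorem~\ref{thm:fp}(2). By Whitney's theorem~\cite{whitney}, every closed smooth $d$-manifold embeds in $\R^{2d}$. We may thus regard $B$ as a compact subset of $\cL$. Extend $\phi$ to $\cL\times Y$ and apply Lemma~\ref{lem:sim}.

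Given $K$ heads $\pi^j$ for the resulting game, apply Theorem~\ref{thm:fp}(2) to the restrictions of $\bar y\circ\pi^j$ to $B$. We obtain a profile at which all $K$ residuals are at least $\frac12$, so all $K$ gaps are at least $\epsilon_0$. Hence $\hd_\epsilon\ge K+1=\kappa(D)-1$ for every $\epsilon<\epsilon_0$.

For arbitrary $\epsilon$, choose $H>\epsilon/\epsilon_0$. Play the one-step game at step~$1$ and then move to an absorbing state that records the joint action. At each later step, pay the same rewards again, regardless of the actions taken. The Nash gap of a policy is then $H$ times the one-step gap of its first decision rule, and the same argument applies.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:coop}}\label{app:coop}

\paragraph{The game.} The first step pays nothing and leads to a uniformly random state $s\in[K]$. The two players choose actions $a,a'\in\{\pm e_1,\dots,\pm e_q\}\subset\R^q$. Consider the $Kq(q+2)=M/2$ features
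\[
\mathbf 1\{s=i\}\,a_ja'_l,\qquad\mathbf 1\{s=i\}\,a_j,\qquad\mathbf 1\{s=i\}\,a'_j\qquad(i\in[K],\ j,l\in[q]).
\]
Each feature $\chi$ takes values in $[-1,1]$. It contributes two objectives, with common rewards $(1\pm\chi)/2$ at step~$2$.

\paragraph{The preferences.} Let $Z$ be as in Appendix~\ref{app:lower}, with the sup norm on each block. Since $d_i\le d_K=q$, we can pad each $z_i$ with zeros to a vector in $\R^q$. Write $\rho_i=\|z_i\|_\infty$. Give the three kinds of features the coefficients
\[
c_\chi(z)=z_{i,j}z_{i,l},\qquad(1-\rho_i)z_{i,j},\qquad(1-\rho_i)z_{i,j},
\]
respectively. Let $\lambda(z)\in\Delta_M$ put weight $(1\pm c_\chi(z))/M$ on the objective $(1\pm\chi)/2$. The map $\lambda$ is continuous, and $\lambda(\tau_iz)=\lambda(z)$ when $\rho_i=1$. The scalarized reward at step~$2$ is $\frac12+\frac1M\sum_\chi c_\chi(z)\chi$. If the players' mixed actions in state $i$ have means $x$ and $x'$, its expectation there is
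\begin{equation}\label{eq:coop}
\frac12+\frac{\alpha\alpha'+(1-\rho_i)(\alpha+\alpha')}{M},\qquad\alpha=\langle z_i,x\rangle,\quad\alpha'=\langle z_i,x'\rangle.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:coop}]
Given $K$ heads, let $\alpha_i(z)$ and $\alpha'_i(z)$ be the quantities in~\eqref{eq:coop} for head $i$ in state $i$, at the profile $(\lambda(z),\lambda(z))$. Put
\[
u_i=\rho_i-\alpha_i,\qquad u'_i=\rho_i-\alpha'_i,\qquad f_i=\tfrac12-\max\{u_i,u'_i\}.
\]
If $z_i=0$, then $f_i(z)=\frac12$. If $\rho_i=1$, the head plays the same policy at $z$ and $\tau_iz$, so $u_i(z)+u_i(\tau_iz)=2$. One of $f_i(z)$ and $f_i(\tau_iz)$ is then negative. By Lemma~\ref{lem:bu}, there is a point $z$ with $\max\{u_i,u'_i\}=\frac12$ for every $i$.

Fix $i$. By symmetry, suppose that $u_i=\frac12\ge u'_i$. The first player has an action $a$ with $\langle z_i,a\rangle=\rho_i$. By~\eqref{eq:coop}, deviating from head $i$ to this action in state $i$ raises the expected reward in that state by
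\[
\frac{(\rho_i-\alpha_i)(\alpha'_i+1-\rho_i)}{M}=\frac{u_i(1-u'_i)}{M}\ge\frac1{4M}.
\]
State $i$ is reached with probability $1/K$. So every head has Nash gap at least $1/(4KM)$ at $(\lambda(z),\lambda(z))$.
\end{proof}

\end{document}
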